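# Near-Optimal Blind Extraction and Partition of Singular Mixtures by Reduction to Graph Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A singular mixture splits exactly into groups of sources only under rank conditions that generic mixtures violate. This paper shows how to find a nearly best split of an arbitrary mixture. An orthogonal partition of the $d$ whitened outputs is evaluated by the off-block energy of the fourth-order cumulant matrices, that is, by the JADE criterion and its block version. We reduce the minimization of this criterion to graph partitioning, losing only an absolute constant factor, and we prove a converse reduction. The global optimum is then approximated in polynomial time within a constant factor for single-source extraction and for complete separation, within $O(\sqrt{\log d})$ for the best size-normalized bipartition, and within $O(\log d)$ for a fixed number of blocks of prescribed sizes. The bounds assume exact arithmetic and include an additive tolerance that enters the running time logarithmically. Nothing is assumed about the number of sources or the conditioning of the mixture. If the sources have nonnegative sixth cumulants, the same factors hold for a weighted crosstalk, relative to the best orthogonal partition chosen with knowledge of the mixing matrix.**

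***Index Terms*—Approximation algorithm, blind extraction, blind partition, cumulant, joint block diagonalization, singular matrix.**

## I. INTRODUCTION

When a mixing matrix is singular, no linear network recovers all the sources. One may still try to extract a single source, or to divide the outputs into blocks driven by different groups of sources. These tasks are called blind extraction and blind partition.

Consider the instantaneous mixture

$$x=As=\sum_{i=1}^n s_ia_i \tag{1}$$

where the sources $s_i$ are independent, with zero mean and unit variance, and the unknown matrix $A$ has rank $d\ge2$. After whitening on the range of the covariance matrix, we may take $x\in\mathbb R^d$ and $AA^T=I$. The number $n\ge d$ is arbitrary.

Li, Wang, and Zurada [1] proved that a source can be extracted exactly when deleting its column lowers the rank of $A$. They gave a similar condition for an inseparable group of sources; see also [2]. An arbitrarily small perturbation can destroy these conditions, and the analysis of the learning rule in [1] is local. This leaves a basic question. Given any mixture, can one blindly find an extraction or a partition that is nearly as good as the best one?

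The customary measure of quality is the energy of the cumulant matrices outside the diagonal blocks [3], [4]. It is usually minimized by Jacobi rotations, without a global guarantee. Methods based on linear matrix equations find exact block structure and tolerate perturbations that are small compared with a spectral gap [5], [6]. For blocks of size one, diagonalizing a random combination of the matrices loses a factor polynomial in $d$ [7].

The algorithms of [8], [9] tolerate perturbations of dimension-independent size and are the closest earlier results for blocks of size one. They assume a planted decomposition into rank-one terms and do not treat larger blocks. The quantum Cheeger inequalities [10], [11] apply to bipartitions, but guarantee only the square root of the optimal normalized value. One could also identify $A$ first [12], [13], but this needs a bound on $n$ and nondegeneracy of the columns.

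The objective of this paper is a guarantee for every input. We construct from the cumulants a list of vectors, called *virtual sources*, which lie close to the blocks of all good partitions at once. They are the vertices of a weighted graph whose cuts reproduce the criterion up to a constant. The resulting approximation factors, up to an arbitrarily small additive tolerance, are as follows.

| Task | Factor |
|---|---|
| Extraction of one output | $O(1)$ |
| Complete separation (JADE) | $O(1)$ |
| Blocks of size at most $m$ | $O(m\log 2m)$ |
| The same, if the output may have blocks of size $2m$ | $O(\log 2m)$ |
| Best size-normalized bipartition | $O(\sqrt{\log d})$ |
| A fixed number of blocks of prescribed sizes | $O(\log d)$ |

To our knowledge, no factor smaller than a power of $d$ was known for these tasks on arbitrary inputs. An improvement of either of the last two factors would also improve the corresponding graph algorithm.

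Several ideas are borrowed. The learning rule resembles the fixed-point rule of [14], applied to pairs of different vectors. Its analysis adapts the second-moment argument of Kesten and Stigum for broadcasting on trees [15], [16]. It was suggested by the fact that quantum cloning into many copies approaches a measurement [17]. The rounding step adapts de la Salle's orthogonalization [18]. The graph algorithms are known and are credited where they are used. The main new ingredient is Theorem 1.

Section II defines the evaluation function and the learning rule. Section III analyzes the rule and treats single-source extraction. Section IV proves the two reductions, and Section V derives the partition algorithms. Estimation errors are discussed in Section VI, and Section VII concludes.

## II. EVALUATION FUNCTION AND LEARNING RULE

The norm $\|\cdot\|$ is Euclidean or Frobenius, $[X,Y]=XY-YX$, and $C$ denotes absolute constants. Running times count arithmetic operations, eigendecompositions, and linear or semidefinite programs of polynomial size, all taken as exact.

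A *partition* $\mathcal P=(P_b)$ is a list of orthogonal projections with sum $I$. Its output blocks are the vectors $P_bx$. The map

$$\operatorname{off}_{\mathcal P}(B)=B-\sum_bP_bBP_b$$

is an orthogonal projection on the space of matrices.

Let $T_1,\dots,T_N$ be real $d\times d\times d$ arrays, each symmetric in its three indices and not all zero. Their *slices* are the symmetric matrices $B_{\alpha c}=T_\alpha[\cdot,\cdot,c]$, and $\sum_B$ denotes a sum over all slices. The evaluation function is

$$J(\mathcal P)=\sum_B\|\operatorname{off}_{\mathcal P}(B)\|^2. \tag{2}$$

We abbreviate $J(P,I-P)$ to $J(P)$.

*Example 1:* Let $T_\alpha[p,q,c]=\operatorname{cum}(x_p,x_q,x_c,x_\alpha)$. Then (2) is the criterion of [3], [4]. It is defined for every whitened vector with fourth moments, whether or not (1) holds.

*Example 2:* Suppose that (1) holds and the sixth cumulants $\gamma_i$ of the sources are nonnegative. This covers binary, uniform, and Laplacian sources, for which $\gamma_i=16$, $48/7$, and $30$. The sixth-order cumulants of $x$ form the positive semidefinite $d^3\times d^3$ matrix

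$$\Omega=\sum_i\gamma_i\,a_i^{\otimes3}(a_i^{\otimes3})^T.$$

An eigendecomposition gives $\Omega=\sum_\alpha T_\alpha T_\alpha^T$, where the $T_\alpha$ are symmetric arrays viewed as vectors. For this family,

$$J(\mathcal P)=\operatorname{tr}\Big[\Omega\Big(\big(I-\sum_bP_b\otimes P_b\big)\otimes I\Big)\Big]=\sum_i\gamma_i\|a_i\|^2\,\|\operatorname{off}_{\mathcal P}(a_ia_i^T)\|^2. \tag{3}$$

Define the weighted crosstalk

$$K(\mathcal P)=\sum_i\gamma_i\|a_i\|^4\Big(\|a_i\|^2-\max_b\|P_ba_i\|^2\Big).$$

The last factor is the power of source $i$ that leaks out of its main block. For a probability vector $(\pi_b)$, the number $1-\sum\pi_b^2$ lies between $1-\max\pi_b$ and twice that value. Hence

$$K\le J\le2K. \tag{4}$$

If all $\gamma_i>0$, then $K=0$ means that every column of $A$ lies in one block. By Cochran's theorem, a grouping of the columns can be realized in this way exactly when the ranks of the groups add up to $d$. The conditions of [1] are the case of two groups, one of rank one.

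For a general family, put

$$D=\sum_BB^2,\qquad R=D^{1/2},\qquad \mathcal E(X)=\frac12\sum_B\|[B,X]\|^2$$

for symmetric $X$. Expanding the squares gives

$$\mathcal E(X)=\operatorname{tr}(DX^2)-\sum_B\operatorname{tr}(XBXB),\qquad J(\mathcal P)=\sum_b\mathcal E(P_b). \tag{5}$$

Also, $\sqrt{\mathcal E}$ is a seminorm and $\mathcal E(X)\le2\operatorname{tr}(DX^2)$.

Scale the family so that $\operatorname{tr}D=1$, and fix a tolerance $0<\delta<1$. Append the arrays $\sqrt{\delta/d}\,e_p^{\otimes3}$, where $e_1,\dots,e_d$ is the standard basis. This raises each value of $J$ by an amount in $[0,\delta]$, which the approximation bounds below absorb. We therefore assume, except in Theorem 3, that

$$D\succeq(\delta/d)I,\qquad \operatorname{tr}D\le2. \tag{6}$$

"Polynomial" means polynomial in $d$, $N$, and $\log(1/\delta)$.

A *frame* is a finite list of nonzero vectors with $\sum_jz_jz_j^T=I$. For any frame and any matrix $Y$, we have $\sum_j\|Yz_j\|^2=\|Y\|^2$. Let $T_\alpha(y,z)$ be the vector with components $y^TB_{\alpha c}z$, $c=1,\dots,d$. The symmetry of $T_\alpha$ gives

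$$T_\alpha(y,z)=T_\alpha(z,y),\qquad T_\alpha(y,e_c)=B_{\alpha c}y. \tag{7}$$

The learning rule is as follows. Zero vectors are always discarded.

*Step 1:* Start with the $d^2$ vectors $e_p/\sqrt d$ and $(e_p\pm e_q)/\sqrt{2d}$, $p<q$. They form a frame.

*Step 2:* Replace the list $(z_j)$ by the list of all vectors

$$z'_{\alpha jl}=R^{-1}T_\alpha(z_j,z_l). \tag{8}$$

*Step 3:* Rescale the vectors of the current list so that at most $d^4$ remain nonzero and

$$\mathcal M=\sum_j z_j^{\otimes4}/\|Rz_j\|^2$$

is unchanged. Multiplying $z_j$ by $\sqrt c$ multiplies its term by $c$. The required factors therefore exist by Carathéodory's theorem for cones and are found by Gaussian elimination.

*Step 4:* Perform Steps 2 and 3 a total of $L=\lceil4\ln(2d^2/\delta^2)\rceil$ times.

*Step 5:* Let $\varphi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\varphi(t)=0$ otherwise. Output the vectors $\varphi_\sigma z_j$, where $\varphi_\sigma=\varphi(\log_2R-\sigma I)$ and $\sigma\in\mathbb Z$.

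The outputs are the virtual sources $u_1,\dots,u_M$. At most $2d$ of the matrices $\varphi_\sigma$ are nonzero, so $M\le2d^5$. The rule is deterministic and takes polynomial time.

## III. CONVERGENCE ANALYSIS AND SINGLE-SOURCE EXTRACTION

On symmetric matrices, define an inner product and a linear map by

$$\langle X,Y\rangle=\operatorname{tr}(RXRY),\qquad \Phi Y=R^{-1}\Big(\sum_BBYB\Big)R^{-1}.$$

Since $\langle X,\Phi Y\rangle=\sum_B\operatorname{tr}(XBYB)$, the map $\Phi$ is self-adjoint. It preserves the semidefinite order and fixes $I$, so its eigenvalues lie in $[-1,1]$. By (5),

$$\mathcal E(X)=\tfrac12\|[R,X]\|^2+\langle X,X-\Phi X\rangle, \tag{9}$$

where $\frac12\|[R,X]\|^2=\operatorname{tr}(DX^2)-\langle X,X\rangle$. Both terms in (9) are nonnegative.

The cost of representing a symmetric matrix $Y$ by a frame is

$$q(Y)=\min\Big\{\sum_jg_j^2\|Rz_j\|^2:\ \sum_jg_jz_jz_j^T=Y\Big\},$$

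with $q(Y)=\infty$ if there is no representation. Let $q_t$ denote this cost after $t$ rounds of Steps 2 and 3.

*Lemma 1:* Each round produces a frame, and

$$q_{t+1}(\Phi Y)\le\tfrac12q_t(Y)+\tfrac12\langle Y,\Phi Y\rangle. \tag{10}$$

*Proof:* By (7) and the frame property,

$$\sum_{\alpha,l}z'_{\alpha jl}(z'_{\alpha jl})^T=\Phi(z_jz_j^T).$$

Summing over $j$ shows that (8) is a frame.

Suppose that $(g_j)$ represents $Y$. Give $z'_{\alpha jl}$ the coefficient $(g_j+g_l)/2$. By the last identity and the symmetry in $j,l$, these coefficients represent $\Phi Y$. Their cost is

$$\sum_{j,l}\Big(\frac{g_j+g_l}2\Big)^2\sum_B(z_j^TBz_l)^2=\frac12\sum_jg_j^2\|Rz_j\|^2+\frac12\sum_B\operatorname{tr}(YBYB).$$

It remains to check Step 3. Regard $\mathcal M$ as the operator

$$\mathcal M(\Lambda)=\sum_j(z_j^T\Lambda z_j)\,z_jz_j^T/\|Rz_j\|^2.$$

Then $\sum_jz_jz_j^T=\mathcal M(D)$. Least-squares duality gives

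$$q(Y)=\sup_\Lambda\{2\operatorname{tr}(\Lambda Y)-\operatorname{tr}(\Lambda\mathcal M(\Lambda))\}.$$

Thus Step 3 preserves both the frame property and $q$. ∎

The factor $1/2$ in (10) makes the rule forget its initial frame on every eigenspace of $\Phi$ with eigenvalue above $1/\sqrt2$. This is why $d$ does not appear in the next bound.

*Lemma 2:* Let $(z_j)$ be the frame after Step 4. For every symmetric $X$ there are numbers $g_j$ such that

$$\sum_j\|(X-g_jI)Rz_j\|^2\le7\,\mathcal E(X)+\delta\operatorname{tr}(DX^2). \tag{11}$$

*Proof:* The initial frame represents any symmetric $Y$ with the coefficients $dY_{pp}$ and $\pm dY_{pq}$. Hence, by (6),

$$q_0(Y)\le d\,\lambda_{\max}(D)\|Y\|^2\le(2d^2/\delta)\langle Y,Y\rangle. \tag{12}$$

Decompose $X=\sum_\lambda X_\lambda$ into eigenvectors of $\Phi$, and put $c_\lambda=\langle X_\lambda,X_\lambda\rangle$. Take $Y=\sum_{\lambda\ge5/6}X_\lambda$. The map $\Phi$ is invertible on the eigenspaces involved, so iterating (10) gives

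$$q_L(Y)\le2^{-L}q_0(\Phi^{-L}Y)+\sum_{t=1}^L2^{-t}\langle\Phi^{-t}Y,\Phi^{1-t}Y\rangle.$$

By (12), the first term is at most $(2d^2/\delta)(18/25)^L\langle Y,Y\rangle\le\delta\operatorname{tr}(DX^2)$. Summing the geometric series in the second term yields

$$q_L(Y)\le\delta\operatorname{tr}(DX^2)+\sum_{\lambda\ge5/6}\frac{\lambda}{2\lambda^2-1}\,c_\lambda.$$

Let $(g_j)$ attain $q_L(Y)$. The left side of (11) equals $\operatorname{tr}(DX^2)-2\langle X,Y\rangle+q_L(Y)$, which is at most

$$\frac12\|[R,X]\|^2+\sum_{\lambda<5/6}c_\lambda+\sum_{\lambda\ge5/6}\frac{(1-\lambda)(1+2\lambda)}{2\lambda^2-1}\,c_\lambda+\delta\operatorname{tr}(DX^2).$$

For $\lambda<5/6$ we have $1\le6(1-\lambda)$. For $5/6\le\lambda\le1$ we have $(1+2\lambda)/(2\lambda^2-1)\le48/7$. The two sums are therefore at most $7\langle X,X-\Phi X\rangle$ together, and (9) completes the proof. ∎

Step 5 converts (11) into the form needed to control block sizes when $D$ is ill conditioned.

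*Theorem 1:* Under (6), the virtual sources form a frame. For a symmetric matrix $X$, put

$$t_k=\frac{u_k^TDu_k}{\|u_k\|^2},\qquad r_k=Xu_k-\frac{u_k^TXu_k}{\|u_k\|^2}\,u_k.$$

Then, for every symmetric $X$,

$$\sum_k\big(t_k\|r_k\|^2+\|Rr_k\|^2\big)\le C\big(\mathcal E(X)+\delta\operatorname{tr}(DX^2)\big). \tag{13}$$

Thus a single list of vectors consists, on average, of approximate eigenvectors of every symmetric matrix that almost commutes with the slices.

*Proof:* The frame property follows from $\sum_\sigma\varphi_\sigma^2=I$. Write $Q=\mathcal E(X)+\delta\operatorname{tr}(DX^2)$.

Let $f(t)$ be either $\varphi(t)$ or $2^{-t}\varphi(t)$, and put $f_\sigma=f(\log_2R-\sigma I)$. Both functions are bounded, Lipschitz, and zero outside $(-1,1)$. In particular, $\sum_\sigma f_\sigma^2\preceq CI$. In an eigenbasis of $R$, with eigenvalues $R_p$,

$$\sum_\sigma\|[X,f_\sigma]R\|^2\le C\sum_{p,q}X_{pq}^2R_q^2\min\{1,\log_2^2(R_p/R_q)\}\le C\|[R,X]\|^2.$$

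The last inequality uses $\min\{1,|\log_2y|\}\le2|y-1|$. By (9), the right side is at most $CQ$.

With the numbers $g_j$ of Lemma 2, we have

$$(X-g_jI)f_\sigma Rz_j=f_\sigma(X-g_jI)Rz_j+[X,f_\sigma]Rz_j.$$

Lemma 2 and the frame property now give

$$\sum_{j,\sigma}\|(X-g_jI)f_\sigma Rz_j\|^2\le CQ. \tag{14}$$

For $u_k=\varphi_\sigma z_j$, put $y_k=(X-g_jI)u_k$. If $f(t)=2^{-t}\varphi(t)$, then $f_\sigma Rz_j=2^\sigma u_k$. Since $t_k\le4^{\sigma+1}$, (14) gives $\sum_kt_k\|y_k\|^2\le CQ$.

If $f=\varphi$, then $f_\sigma Rz_j=Ru_k$. Since $Ry_k=(X-g_jI)Ru_k+[R,X]u_k$, (14) and (9) give $\sum_k\|Ry_k\|^2\le CQ$.

Finally, $r_k$ is the component of $y_k$ orthogonal to $u_k$. Hence $\|r_k\|\le\|y_k\|$ and $\|Rr_k\|\le\|Ry_k\|+\sqrt{t_k}\,\|y_k\|$. This proves (13). ∎

Single-source extraction now amounts to trying each virtual source.

*Corollary 1:* Let $\hat u_k=u_k/\|u_k\|$. Then

$$\min_kJ(\hat u_k\hat u_k^T)\le C\Big(\min_{\|v\|=1}J(vv^T)+\delta\Big).$$

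*Proof:* Apply Theorem 1 to $X=vv^T$. Put $v_k=v-(v^T\hat u_k)\hat u_k$. Direct calculation gives

$$r_k=(v^Tu_k)v_k,\qquad(\hat u_k\hat u_k^T-X)^2=\|v_k\|^2\hat u_k\hat u_k^T+v_kv_k^T.$$

The left side of (13) is therefore

$$\sum_k(v^Tu_k)^2\operatorname{tr}\big(D(\hat u_k\hat u_k^T-X)^2\big).$$

The weights $(v^Tu_k)^2$ sum to one, so for some $k$ the trace is at most $C(\mathcal E(X)+\delta)$. For this $k$,

$$\mathcal E(\hat u_k\hat u_k^T)\le2\mathcal E(X)+4\operatorname{tr}\big(D(\hat u_k\hat u_k^T-X)^2\big)\le C(\mathcal E(X)+\delta).$$

The claim follows because $J(P)=2\mathcal E(P)$. ∎

## IV. EQUIVALENCE WITH GRAPH PARTITIONING

A *soft partition* $\mathcal F=(F_b)$ is a list of positive semidefinite matrices with sum $I$. Extend (2) by

$$J(\mathcal F)=\operatorname{tr}D-\sum_{b,B}\operatorname{tr}(F_bBF_bB).$$

By (5), $J(\mathcal F)=\sum_b\operatorname{tr}(D(F_b-F_b^2))+\sum_b\mathcal E(F_b)$. Hence

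$$\sum_b\operatorname{tr}\big(D(F_b-F_b^2)\big)\le J(\mathcal F). \tag{15}$$

Suppose that $F_b=W^T\Pi_bW$, where $W^TW=I$ and $\Pi=(\Pi_b)$ is a partition of a larger space. Expanding the squares gives

$$J(\mathcal F)=\sum_B\|\operatorname{off}_\Pi(WBW^T)\|^2=\frac12\sum_{b,B}\|[\Pi_b,WBW^T]\|^2. \tag{16}$$

The next lemma follows the polar decomposition argument of [18], with a sampling step added to control the ranks.

*Lemma 3:* For every soft partition $\mathcal F$ there is a random partition $\mathcal P$ such that

$$\mathbb EJ(\mathcal P)\le15J(\mathcal F),\qquad\mathbb E\operatorname{rank}P_b=\operatorname{tr}F_b,$$

and $\operatorname{rank}P_b$ is always $\lfloor\operatorname{tr}F_b\rfloor$ or $\lceil\operatorname{tr}F_b\rceil$. All outcomes can be listed in time polynomial in $d$ and the number of blocks.

*Proof:* List the eigenvalues $\lambda_\iota\in[0,1]$ and orthonormal eigenvectors $v_\iota$ of each $F_b$, block after block. Let $W$ have the rows $\sqrt{\lambda_\iota}\,v_\iota^T$, and let $\Pi_b$ select the rows of block $b$. Then $W^TW=I$ and $F_b=W^T\Pi_bW$.

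Lay consecutive half-open intervals of lengths $\lambda_\iota$ along $[0,d)$. Draw $\xi$ uniformly from $[0,1)$ and select the indices whose intervals meet $\xi+\mathbb Z$. Exactly $d$ indices are selected, and $\iota$ is selected with probability $\lambda_\iota$. The number selected in block $b$ has the properties claimed for the rank. The selection changes only when $\xi+\mathbb Z$ crosses an endpoint, so the outcomes can be listed.

The selected rows form a square matrix. Write its polar decomposition as $U_0H$, where $U_0$ is orthogonal and $0\preceq H\preceq I$. Let $U$ be $U_0$ with zero rows inserted at the unselected indices. Then the matrices $P_b=U^T\Pi_bU$ form a partition with the required ranks.

Put

$$\theta=\operatorname{tr}\big(D(I-H^2)\big)=\sum_{\iota\text{ unselected}}\lambda_\iota v_\iota^TDv_\iota.$$

By (15), $\mathbb E\theta\le J(\mathcal F)$. Since $(I-H)^2\preceq I-H^2$,

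$$\|(W-U)R\|^2=\theta+\operatorname{tr}\big(D(I-H)^2\big)\le2\theta.$$

Apply (16) to both $W$ and $U$, and use $\|WBW^T-UBU^T\|\le2\|(W-U)B\|$. This gives

$$\sqrt{J(\mathcal P)}\le\sqrt{J(\mathcal F)}+2\sqrt{2\theta}.$$

Minkowski's inequality and $(1+2\sqrt2)^2<15$ complete the proof. ∎

Define a graph on the virtual sources, with loops, whose vertex masses and edge weights are

$$\mu_k=\|u_k\|^2,\qquad w_{kl}=\sum_B(u_k^TBu_l)^2.$$

The masses sum to $d$. The degrees $\nu_k=\sum_lw_{kl}$ satisfy

$$\nu_k=u_k^TDu_k,\qquad w_{kl}\le\nu_k\mu_l. \tag{17}$$

A *labeling* $\pi$ assigns to each vertex a probability vector $\pi_k$ on the block indices. Its block masses and its cut are

$$\mu_\pi(b)=\sum_k\mu_k\pi_k(b),\qquad\operatorname{cut}(\pi)=\sum_{k,l}w_{kl}\Big(1-\sum_b\pi_k(b)\pi_l(b)\Big).$$

An ordinary vertex partition is a labeling with entries $0$ and $1$. Its cut counts each separated edge twice.

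*Theorem 2:* Under (6), the following hold for any number of blocks.

1) For every partition $\mathcal P$ there is a labeling $\pi$ with $\mu_\pi(b)=\operatorname{rank}P_b$ and $\operatorname{cut}(\pi)\le C(J(\mathcal P)+\delta)$.

2) Every labeling $\pi$ can be rounded as in Lemma 3 to a random partition with $\mathbb EJ(\mathcal P)\le15\operatorname{cut}(\pi)$. The rank of $P_b$ is $\lfloor\mu_\pi(b)\rfloor$ or $\lceil\mu_\pi(b)\rceil$ and has mean $\mu_\pi(b)$.

*Proof:* A labeling defines the soft partition $F_b=\sum_k\pi_k(b)u_ku_k^T$, for which $\operatorname{tr}F_b=\mu_\pi(b)$ and $J(\mathcal F)=\operatorname{cut}(\pi)$. Thus 2) follows from Lemma 3.

For 1), take $\pi_k(b)=\|P_bu_k\|^2/\mu_k$. The frame property gives $\mu_\pi(b)=\operatorname{rank}P_b$. Let $W$ have the rows $\sqrt{\pi_k(b)}\,u_k^T$, indexed by $(k,b)$, and let $\Pi_b$ select those with second index $b$. Then $F_b=W^T\Pi_bW$. With $\Delta_b=\Pi_bW-WP_b$,

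$$[\Pi_b,WBW^T]=W[P_b,B]W^T+\Delta_bBW^T-WB\Delta_b^T.$$

By (16) and the triangle inequality,

$$\operatorname{cut}(\pi)\le2J(\mathcal P)+4\sum_b\|\Delta_bR\|^2.$$

Summing over the rows of $\Delta_b$ gives

$$\|\Delta_bR\|^2=\sum_k\Big(\|R(P_b-\pi_k(b)I)u_k\|^2+\nu_k\pi_k(b)(1-\pi_k(b))\Big).$$

This is exactly the left side of (13) for $X=P_b$. By (5) and (6), its sum over $b$ is at most $C(J(\mathcal P)+\delta)$. ∎

Conversely, graph partitioning is a special case of blind partition. Call a partition *diagonal* if all its projections are diagonal. Such partitions correspond to partitions of $\{1,\dots,d\}$.

*Theorem 3:* Let a graph on $d$ vertices have weights $c_{pq}\in[0,1]$, and let $0<\eta<1$. For either of Examples 1 and 2, there is an explicit whitened mixture of at most $d^2$ binary sources with the following properties.

1) On diagonal partitions, $J$ is a fixed positive multiple of the cut weight.

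2) Every partition $\mathcal P$ can be converted in polynomial time to a diagonal partition with the same ranks and value at most $(1+\eta)J(\mathcal P)$.

*Proof:* Let $\epsilon=c_0\eta/d$, where $c_0$ is a small absolute constant. Put $\theta_{pq}=\epsilon c_{pq}^{1/8}$ for Example 1 and $\theta_{pq}=\epsilon c_{pq}^{1/6}$ for Example 2. Use the columns $\theta_{pq}(e_p\pm e_q)$ for $p<q$, together with $(1-2\sum_{q\ne p}\theta_{pq}^2)^{1/2}e_p$. Then $AA^T=I$.

Let $S_{pq}=e_pe_q^T+e_qe_p^T$. In Example 1, apart from the common kurtosis factor, the slice indexed by $p\ne q$ is $2\theta_{pq}^4S_{pq}$, and the other slices are diagonal. In Example 2, apply the parallelogram law to (3). In both cases, up to a constant factor,

$$J(\mathcal P)=J_0(\mathcal P)+\epsilon'\sum_{p<q}c_{pq}\|\operatorname{off}_{\mathcal P}(S_{pq})\|^2,$$

with $\epsilon'=8\epsilon^8$ or $4\epsilon^6$, respectively. Here $J_0$ is a sum of terms $\|\operatorname{off}_{\mathcal P}(G)\|^2$ with $G$ diagonal. For each $p$, one of these matrices $G$ is within $Cd\epsilon^2$ of $e_pe_p^T$. A diagonal partition thus has value $2\epsilon'$ times the total weight of the separated edges. This proves 1).

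If $J(\mathcal P)\ge\epsilon'd^2$, every diagonal partition with the same ranks satisfies 2). Otherwise,

$$\|\operatorname{off}_{\mathcal P}(e_pe_p^T)\|\le Cd\epsilon^2\le\eta/(100d)$$

for all $p$. The square of the left side is at least $1-\max_b\|P_be_p\|^2$. So there is a block $b(p)$ such that $e_p'=P_{b(p)}e_p$ is within $\eta/(100d)$ of $e_p$.

The integer $\operatorname{rank}P_b=\sum_p\|P_be_p\|^2$ differs by less than one from the number of $p$ with $b(p)=b$, and hence equals it. If $b(p)\ne b(q)$, the matrix $e_p'e_q'^T+e_q'e_p'^T$ lies in the range of $\operatorname{off}_{\mathcal P}$ and within $\eta/25$ of $S_{pq}$. Therefore

$$\|\operatorname{off}_{\mathcal P}(S_{pq})\|^2\ge2-(\eta/25)^2\ge2/(1+\eta).$$

The diagonal partition defined by $b(\cdot)$ satisfies 2). ∎

An approximation factor for blind partition is thus inherited by the graph problem with the same size constraints. For unweighted graphs and $\eta=d^{-2}$, Theorem 3 also shows that exact minimization over two blocks of equal rank is NP-hard, since it solves minimum bisection.

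## V. BLIND PARTITION

Two published results on weighted graphs with $M$ vertices will be used.

*Fact A* ([19]; see [20] for vertex masses): A randomized polynomial-time algorithm finds a set $S$ whose ratio $\operatorname{cut}(S)/(\mu(S)\mu(S^c))$ is within a factor $C\sqrt{\log M}$ of the minimum.

*Fact B* ([21]): One can compute in polynomial time a probability distribution on polynomially many weighted trees with the same vertex set. Every cut is at least as heavy in each tree as in the graph, and on average it is at most $C\log M$ times as heavy.

*Theorem 4:* Let $T_1,\dots,T_N$ be any symmetric arrays with $\sum_\alpha\|T_\alpha\|^2=1$, and let $0<\delta<1$. Each of the following can be found in polynomial time with probability at least $1/2$.

1) *Bounded blocks.* Let $J_m$ be the minimum of $J$ over partitions with all ranks at most $m$. One finds a partition with ranks at most $2m$ and value at most $C\log(2m)(J_m+\delta)$. One also finds a partition with ranks at most $m$ and value at most $Cm\log(2m)(J_m+\delta)$.

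2) *Best bipartition.* One finds a projection $\hat P$ of rank $0<\hat r<d$ such that, for every projection $P$ of rank $0<r<d$,

$$\frac{J(\hat P)}{\hat r(d-\hat r)}\le C\sqrt{\log d}\;\frac{J(P)+\delta}{r(d-r)}.$$

3) *Prescribed blocks.* Let $h$ be fixed, and let $J^*$ be the minimum of $J$ over partitions with given ranks $d_1,\dots,d_h$. One finds a partition with these ranks and value at most $C\log d\,(J^*+\delta)$.

Since $J$ can be evaluated, repetition makes the failure probability exponentially small. The case $m=1$ of 1) is the constant-factor approximation for JADE.

*Proof:* Arrange (6) and construct the graph. Replacing each $u_k$ by $\ell$ copies of $u_k/\sqrt\ell$ preserves the frame property and (13). We may therefore assume that $\mu_k\le1/(256d^3)$, with $M$ still polynomial in $d$.

Let $\pi$ be the labeling that Theorem 2 assigns to an optimal partition for the problem at hand. Draw the label of each vertex independently from $\pi_k$. This gives a random vertex partition $(S_b)$ with

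$$\mathbb E\operatorname{cut}((S_b))\le\operatorname{cut}(\pi),\quad\mathbb E\mu(S_b)=\mu_\pi(b),\quad\sum_b\operatorname{Var}\mu(S_b)\le\frac1{256d^2}. \tag{18}$$

*Part 1):* We use a spreading metric [22] and the random partition of [23], analyzed as in [24]. Lee [25] obtained the factor $\log m$ in this way for vertices of unit mass. Here (17) takes the place of a lower bound on the masses.

Minimize $Z=\sum_{k,l}w_{kl}\rho_{kl}$ over pseudometrics $\rho\le1$ subject to

$$\sum_l\mu_l(1-\rho_{kl})\le m+\tfrac18\quad\text{for all }k.$$

This is a linear program. The probabilities that $k$ and $l$ receive different labels in (18) form a feasible solution, because the left side is then at most $\mu_k+\sum_b\pi_k(b)\mu_\pi(b)$. Hence the optimum satisfies $Z\le C(J_m+\delta)$.

For an optimal $\rho$, let $V_k(t)$ be the mass of the closed ball of radius $t<1$ about $k$. The constraint gives

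$$V_k(t)\le(m+\tfrac18)/(1-t). \tag{19}$$

Fix $0<\beta\le1/4$. Draw a radius $t$ uniformly from $[\beta/2,\beta]$, and order the vertices by independent exponential times with rates $\mu_k$. Assign each vertex to the earliest vertex within distance $t$ of it. We bound the expected contribution to the cut of the ordered pairs $(k,l)$, for each $k$.

*Case 1:* $V_k(\beta/4)<1/2$. By (17), at least half of the degree of $k$ goes to vertices farther than $\beta/4$. The contribution is thus at most $\nu_k\le(8/\beta)\sum_lw_{kl}\rho_{kl}$.

*Case 2:* $V_k(\beta/4)\ge1/2$. Suppose first that $\rho_{kl}\le\beta/4$. The vertices $k,l$ stay together if the earliest vertex within $t+\rho_{kl}$ of $k$ lies within $t-\rho_{kl}$ of $k$. Given $t$, they are therefore separated with probability at most

$$1-\frac{V_k(t-\rho_{kl})}{V_k(t+\rho_{kl})}\le\ln V_k(t+\rho_{kl})-\ln V_k(t-\rho_{kl}).$$

The average over $t$ is at most

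$$\frac{4\rho_{kl}}\beta\ln\frac{V_k(5\beta/4)}{V_k(\beta/4)}\le\frac{4\rho_{kl}}\beta\ln(4m),$$

by (19). The last bound exceeds one when $\rho_{kl}>\beta/4$, so it holds for all $l$.

The two cases give an expected cut of at most $(8/\beta)\ln(4m)Z$. For $\beta=1/4$, all parts have mass at most $2m$ by (19). Theorem 2 and Markov's inequality then prove the first assertion.

For the second assertion, take $\beta=1/(4m)$. By (19), the associated soft partition has $\operatorname{tr}F_b\le m+\frac12$. Suppose that $\operatorname{tr}F_b=m+\tau$ with $0<\tau\le\frac12$, and let $\lambda_\iota$ be the eigenvalues of $F_b$. Since $\tau$ is the distance from their sum to the nearest integer,

$$\tau=c\sum_\iota\min\{\lambda_\iota,1-\lambda_\iota\}\quad\text{for some }c\le1.$$

Split off from $F_b$ a new block $F_b'$ with the same eigenvectors and the eigenvalues $c\min\{\lambda_\iota,1-\lambda_\iota\}$. Both resulting blocks have trace at most $m$. The split raises $J$ by at most

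$$2\operatorname{tr}(DF_b')\le4\operatorname{tr}\big(D(F_b-F_b^2)\big).$$

By (15), all these splits together multiply $J$ by at most five. Lemma 3 and Markov's inequality finish this part.

*Part 2):* Let $r$ be the rank of a projection minimizing the right side. By (18), $\mathbb E[\mu(S_1)\mu(S_2)]\ge r(d-r)/2$. Hence some vertex set has ratio at most $2\operatorname{cut}(\pi)/(r(d-r))$. Fact A finds a set $S$ whose ratio is at most $C\sqrt{\log d}$ times this value.

Round $S$ by Theorem 2. The rank $\hat r$ has mean $\mu(S)$ and variance $\tau(1-\tau)$, where $\tau$ is the fractional part of $\mu(S)$. For $d\ge2$, this variance is at most $\mu(S)\mu(S^c)/2$. Thus

$$\mathbb E[\hat r(d-\hat r)]\ge\tfrac12\mu(S)\mu(S^c),\qquad\mathbb EJ(\hat P)\le15\operatorname{cut}(S).$$

One of the listed outcomes therefore has $0<\hat r<d$ and a ratio at most 30 times that of $S$.

*Part 3):* We may assume $h\le d$. By (18) and Chebyshev's inequality, with probability at least $3/4$ all masses $\mu(S_b)$ are within $1/(8d)$ of $d_b$. So some vertex partition with this property has cut at most $\frac43\operatorname{cut}(\pi)$.

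Round the vertex masses down to multiples of $1/(16dM)$. This changes the mass of any set by at most $1/(16d)$. In each tree of Fact B, find the cheapest vertex partition whose rounded masses are within $3/(16d)$ of the $d_b$. For fixed $h$, dynamic programming does this in polynomial time: the state is the label of the root of a subtree and the $h$ accumulated masses.

A multiway cut is half the sum of the cuts of its parts, so Fact B applies to it. The best of the partitions found thus has graph cut at most $C\log d\cdot\operatorname{cut}(\pi)$, and its true masses are within $1/(4d)$ of the $d_b$.

Round it by Theorem 2. Each rank differs from $d_b$ with probability at most $1/(4d)$, so all ranks are correct with probability at least $3/4$. One of the listed outcomes therefore has the correct ranks and value at most 20 times the cut. ∎

*Corollary 2:* Let (1) be a whitened mixture of any number of sources with nonnegative sixth cumulants. Given only the sixth-order cumulants of $x$, the guarantees of Corollary 1 and Theorem 4 hold for the crosstalk $K$ in place of $J$, with $\delta$ replaced by $\delta\sum_i\gamma_i\|a_i\|^6$. The running time does not depend on $n$.

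*Proof:* Use the family of Example 2, for which $N\le d^3$ and $\operatorname{tr}D=\sum_i\gamma_i\|a_i\|^6$, and apply (4). If this trace is zero, then $K$ vanishes identically. ∎

The optimal partitions in Corollary 2 may be chosen with full knowledge of $A$. The algorithm never estimates $A$, and for large $n$ the sixth-order cumulants need not determine it.

## VI. STABILITY ANALYSIS

Because Theorem 4 assumes no model, it applies directly to estimated cumulants.

In Example 1, suppose that a symmetric estimate of the fourth-order cumulant array has Frobenius error $\varepsilon$. Since $\operatorname{off}_{\mathcal P}$ is an orthogonal projection, $\sqrt{J(\mathcal P)}$ changes by at most $\varepsilon$ for every $\mathcal P$. A partition within a factor $\Gamma$ of the estimated optimum therefore has true value at most

$$4\Gamma J^*+(4\Gamma+2)\varepsilon^2,$$

where $J^*$ is the true optimum under the same constraints. No spectral gap enters this bound.

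In Example 2, (3) shows that $J$ changes by at most the trace norm of the error in $\Omega$. Replacing a symmetric estimate by its positive part at most doubles that error.

Suppose finally that independent whitened samples are available and that the sources have uniformly bounded twelfth moments. Each coordinate of $x$ is a unit-norm combination of the sources. By the Marcinkiewicz–Zygmund inequality, its twelfth moment is bounded independently of $n$. Chebyshev's inequality then shows that a number of samples polynomial in $d$ and $1/\varepsilon$ makes either error at most $\varepsilon$ with probability $0.99$.

## VII. CONCLUDING REMARKS

For the cumulant criteria considered here, blind partition and graph partitioning are equivalent up to a constant factor. The exact rank conditions for singular mixtures can thus be replaced by a global guarantee that holds for every mixture: the algorithm returns an extraction or a partition whose value is comparable with the best attainable one.

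The results have three limitations. First, the polynomial running time has a high degree, since one round may form $Nd^8$ vectors, and no simulations are reported. Second, the guarantees concern orthogonal partitions of whitened data under cumulant criteria or weighted crosstalk, and they do not bound mutual information. Third, symmetry in three indices is essential to Theorem 1. For the single matrix $B=I$, every $X$ commutes with $B$, and no frame satisfies (13) for small $\delta$. Whether comparable approximation factors hold for arbitrary families of symmetric matrices is left open.

## REFERENCES

[1] Y. Li, J. Wang, and J. M. Zurada, "Blind extraction of singularly mixed source signals," *IEEE Trans. Neural Networks*, vol. 11, 2000.

[2] X.-R. Cao and R.-W. Liu, "General approach to blind source separation," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[3] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proc. F*, vol. 140, 1993.

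[4] F. J. Theis, "Towards a general independent subspace analysis," in *Proc. NIPS*, 2006.

[5] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[6] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," in *Proc. AISTATS*, 2021.

[7] H. He and D. Kressner, "Randomized joint diagonalization of symmetric matrices," *SIAM J. Matrix Anal. Appl.*, vol. 45, 2024.

[8] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[9] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. COLT*, 2017.

[10] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A*, vol. 76, 2007.

[11] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete, "The χ²-divergence and mixing times of quantum Markov processes," *J. Math. Phys.*, vol. 51, 2010.

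[12] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014, arXiv:1306.5825.

[13] S. B. Hopkins, T. Schramm, and J. Shi, "A robust spectral algorithm for overcomplete tensor decomposition," in *Proc. COLT*, 2019, arXiv:2203.02790.

[14] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, 1997.

[15] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.

[16] S. Janson and E. Mossel, "Robust reconstruction on trees is determined by the second eigenvalue," *Ann. Probab.*, vol. 32, 2004.

[17] J. Bae and A. Acín, "Asymptotic quantum cloning is state estimation," *Phys. Rev. Lett.*, vol. 97, 2006.

[18] M. de la Salle, "Orthogonalization of positive operator valued measures," *C. R. Math.*, vol. 360, 2022.

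[19] S. Arora, S. Rao, and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *J. ACM*, vol. 56, 2009.

[20] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, 2008.

[21] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. STOC*, 2008.

[22] G. Even, J. Naor, S. Rao, and B. Schieber, "Fast approximate graph partitioning algorithms," *SIAM J. Comput.*, vol. 28, 1999.

[23] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, 2005.

[24] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, 2007.

[25] E. Lee, "Partitioning a graph into small pieces with applications to path transversal," *Math. Program.*, vol. 177, 2019.
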